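# Single-sample stochastic three-operator splitting for distributed optimization: sharp step sizes and last-iterate rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of three convex functions: a smooth one known only through samples, a nonsmooth one, and a nonsmooth one composed with a linear map. Franci and Staudigl proved that the stochastic triangularly preconditioned primal-dual algorithm converges almost surely when the noise has finite variance and the reciprocal batch sizes are summable. We show that, when the primal and dual steps are scheduled separately, the primal iterates of the same recursion converge almost surely with one sample per iteration. The noise may depend on the state and needs only a moment of order $p\in(1,2]$, and the agents of a network may be activated at random. For primal steps $k^{-a}$ and dual steps $k^{-b}$, convergence holds on all problems exactly when $1/p<a\le1$ and $-a\le b<a$. With a suitable schedule the last iterate attains, in probability and up to a logarithm, the optimal rate $k^{-1+1/p}$.

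## I. Introduction

This paper concerns convex programs of the form
$$\min_{x\in\mathcal H}\ \Psi(x)\triangleq f(x)+g(x)+h(Lx).\tag{1}$$
Here $f$ is smooth, $g$ and $h$ may be nonsmooth and extended-valued, and $L$ is linear. The smooth part is an expectation $f(x)=\mathbb E[F(x,\xi)]$, and its gradient is accessible only through a *stochastic oracle* (SO). A leading example is the problem faced by agents on a graph $(\mathcal V,E)$:
$$\min\ \sum_{i\in\mathcal V}f_i(x_i)+g_i(x_i)+h_i(L_ix_i)\quad\text{s.t. }A_{ij}x_i+A_{ji}x_j=b_{ij}\quad\forall\{i,j\}\in E.\tag{2}$$

Franci and Staudigl [1] solve (1) and (2) by feeding mini-batch gradients to the TriPD algorithm of [2]. Their Theorem 1 gives almost sure convergence of the resulting scheme, STriPD, with constant steps. Its proof uses batch sizes with $\sum_k1/N_k<\infty$ and a noise standard deviation that grows at most linearly in $x$. The printed hypotheses allow any $N_k\to\infty$ and quadratic growth; we refer to the version that is proved. The cost of an iteration therefore grows superlinearly, and infinite variance is excluded. We remove both restrictions.

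### A. Main contributions and relation to the literature

We multiply the primal and dual step matrices of STriPD by scalars $\gamma_k$ and $\sigma_k$. Under the assumptions of [1] on $f,g,h$ and $L$, we obtain the following.

1. The primal iterates converge almost surely if $\sum_k\gamma_k^pN_k^{1-p}<\infty$ and the steps satisfy mild monotonicity and divergence conditions (Theorem 1). This covers $N_k\equiv1$, infinite variance and random block updates, and the theorem contains [1, Theorem 1].
2. With one sample per iteration, the last iterate has objective error $o_{\mathbb P}(k^{-1+1/p}\log^\alpha k)$, for any chosen $\alpha>1/p$, and infeasibility $o_{\mathbb P}(k^{-1/2})$ (Theorem 2). Complexity and block updates were both left open in [1].
3. These results are sharp (Section V). The summability condition is necessary. We determine all convergent single-sample power schedules and show that none of them guarantees convergence of the dual iterates. No method has a better rate exponent.

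The almost sure results in [3], [4] also need summable errors or variances. With persistent noise, guarantees for such splitting methods typically assume strong convexity [5] or concern averaged iterates [6]–[8]. The single-sample three-operator scheme of [9] converges to a fixed point of a mean operator, which need not solve the problem.

For $h=0$, near-optimal last-iterate rates are known under heavy tails [10] and under state-dependent variance [11]. For problems with dualized constraints, last-iterate rates have been obtained with other algorithms. An augmented Lagrangian method attains $k^{-1/2}$ [12]. For general monotone variational inequalities, anchoring gives $k^{-1/4}$ with one oracle call, and $k^{-1/2}$ with two calls to a mean-square Lipschitz oracle [13]. Both works assume finite variance. Their bounds are non-asymptotic, whereas ours is asymptotic and in probability.

Several of our tools are borrowed. The decreasing weight on the dual distance appears in [4], and the probability-weighted norm in [2], [3]. Step conditions under $p$-th moments are studied for stochastic approximation in [14]. We restore feasibility as in Robinson [15] and pass from averages to the last iterate as in Shamir and Zhang [16]. Our first divergence condition extends the condition $\sum_k\gamma_k^2=\infty$ of Brézis and Lions [17]. The second is an analogue of the Armellini–Tonelli–Sansone theorem for oscillators of growing stiffness [18]. The main new steps are a pointwise bound on the dual iterate (Lemma 3) and a window argument (Lemma 5).

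### B. Notation and preliminary results

$\mathcal H$ and $\mathcal G$ are finite-dimensional Euclidean coordinate spaces. For $Q\succ0$ we write $\|x\|_Q^2=\langle Qx,x\rangle$ and $\operatorname{Prox}^Q_g(x)=\operatorname{argmin}_u\{g(u)+\frac12\|u-x\|_Q^2\}$. The conjugate of $h$ is $h^*$. We write $Z_k=o_{\mathbb P}(c_k)$ if $Z_k/c_k\to0$ in probability. We use three classical facts.

**Lemma 1** ([19], [20, Section 2.6]). *Let $(\mathcal F_k)$ be a filtration and let $\zeta_k$ be $\mathcal F_{k+1}$-measurable.*

*(i) Suppose $v_k,\theta_k\ge0$ are $\mathcal F_k$-measurable, $t_k\geq0$ is summable, and $\mathbb E[v_{k+1}|\mathcal F_k]\le(1+t_k)v_k-\theta_k$. Then a.s. $v_k$ converges and $\sum_k\theta_k<\infty$.*

*(ii) If $\zeta_k\ge0$ and $\sum_k\mathbb E[\zeta_k|\mathcal F_k]<\infty$ a.s., then $\sum_k\zeta_k<\infty$ a.s.*

*(iii) If $\mathbb E[\zeta_k|\mathcal F_k]=0$ and $\sum_k\mathbb E[\|\zeta_k\|^p|\mathcal F_k]<\infty$ a.s. for some $p\in(1,2]$, then $\sum_k\zeta_k$ converges a.s.*

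## II. Stochastic Primal-Dual Algorithm

**Assumption 1.**

(i) $g:\mathcal H\to(-\infty,\infty]$ and $h:\mathcal G\to(-\infty,\infty]$ are proper, convex and lower semicontinuous, and $L:\mathcal H\to\mathcal G$ is linear.

(ii) $f$ is convex and differentiable, and $\|\nabla f(x)-\nabla f(x')\|_{Q^{-1}}\le\beta\|x-x'\|_Q$ for some $\beta>0$, $Q\succ0$ and all $x,x'$.

(iii) The solution set $\mathcal X^*$ of (1) is nonempty, and some $x\in\operatorname{relint}\operatorname{dom}g$ satisfies $Lx\in\operatorname{relint}\operatorname{dom}h$.

Let $\Psi^*$ be the optimal value. A primal-dual pair is a point $(y,x)$ with
$$y\in\partial h(Lx),\qquad-\nabla f(x)-L^*y\in\partial g(x).\tag{3}$$
By Fenchel–Rockafellar duality [21], these pairs form a nonempty product $\mathcal Y^*\times\mathcal X^*$, and $y\in\mathcal Y^*$ if and only if
$$f(x)+g(x)+h(v)+\langle y,Lx-v\rangle\ge\Psi^*\quad\text{for all }(x,v).\tag{4}$$

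### A. Triangular pre-conditioned primal-dual algorithm

TriPD takes a dual proximal step, a primal proximal gradient step, and a dual correction. Its step matrices $\Gamma,\Sigma\succ0$ are required in [2] to satisfy
$$\Gamma^{-1}-\tfrac\beta2Q-L^*\Sigma L\succ0.\tag{5}$$
The step condition of [1] implies (5).

### B. Stochastic TriPD

The SO is a measurable map $G$, for instance $G=\nabla_xF$.

**Assumption 2.** There are $p\in(1,2]$ and $\nu_0\ge0$ such that, for all $x$,
$$\mathbb E\,G(x,\xi)=\nabla f(x),\qquad\mathbb E\|G(x,\xi)-\nabla f(x)\|^p\le\nu_0(1+\|x\|^p).$$

**Algorithm 1 (STriPD with variable steps).** Fix $(Y_1,X_1)$. At iteration $k\ge1$, let $G_k$ be the mean of $G(X_k,\cdot)$ over $N_k$ fresh independent samples, and set
$$\begin{aligned}
\hat Y_k&=\operatorname{Prox}_{h^*}^{(\sigma_k\Sigma)^{-1}}(Y_k+\sigma_k\Sigma LX_k),\\
\hat X_k&=\operatorname{Prox}_g^{(\gamma_k\Gamma)^{-1}}\big(X_k-\gamma_k\Gamma(G_k+L^*\hat Y_k)\big),\\
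X_{k+1}&=X_k+I_k(\hat X_k-X_k),\\
Y_{k+1}&=Y_k+J_k\big(\hat Y_k+\sigma_k\Sigma L(\hat X_k-X_k)-Y_k\big).
\end{aligned}$$

The matrices $I_k,J_k$ select the coordinates to be updated. In the *synchronous* case they are identities, and $X_{k+1}=\hat X_k$. If also $\gamma_k=\sigma_k=1$, this is the algorithm of [1].

The sequences $\gamma_k,\sigma_k>0$ and $N_k\geq1$ are deterministic. With $\rho_0\triangleq\rho_1$, put
$$\omega_k\triangleq\sqrt{\gamma_k\sigma_k},\qquad\rho_k\triangleq\frac{\gamma_k}{\sigma_k},\qquad\eta_k\triangleq\frac{\rho_{k-1}}{\rho_k}-1,\qquad\varepsilon_k\triangleq\gamma_k^pN_k^{1-p}.$$

**Assumption 3.** Condition (5) holds, $\gamma_k\le1$, $\omega_k\le1$, $(\rho_k)$ is nonincreasing, and $\sum_k\varepsilon_k<\infty$.

**Assumption 4.** The pairs $(I_k,J_k)$ of diagonal 0–1 matrices are i.i.d. and independent of the samples. $I_k$ commutes with $\Gamma$ and $J_k$ with $\Sigma$. The means $\Pi_1\triangleq\mathbb EI_k$ and $\Pi_2\triangleq\mathbb EJ_k$ are invertible.

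We also track
$$V_k\triangleq LX_k+(\sigma_k\Sigma)^{-1}(Y_k-\hat Y_k),\qquad\bar Y_k\triangleq\frac{\sum_{j\le k}\gamma_j\hat Y_j}{\sum_{j\le k}\gamma_j}.$$
The first step of the algorithm says that $\hat Y_k\in\partial h(V_k)$, so $V_k\in\operatorname{dom}h$.

Let $\mathcal A_k$ be generated by all draws before iteration $k$. Let $\mathcal B_k$ include in addition the samples of iteration $k$, but not $(I_k,J_k)$.

## III. Convergence analysis

Assumptions 1–4 hold throughout this section. The letter $C$ denotes deterministic constants, and $K$ finite constants that may depend on the sample path. Neither depends on $k$.

The substitution $x=\Gamma^{1/2}x'$, $y=\Sigma^{1/2}y'$, $v=\Sigma^{-1/2}v'$ replaces $L$ by $\Sigma^{1/2}L\Gamma^{1/2}$ and $Q$ by $\Gamma^{1/2}Q\Gamma^{1/2}$. It leaves $I_k,J_k$ unchanged and preserves all hypotheses and conclusions. We may therefore take $\Gamma$ and $\Sigma$ to be identities, so that $\frac\beta2Q+L^*L\prec\mathrm{Id}$.

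Define
$$d_k\triangleq\hat X_k-X_k,\quad r_k\triangleq L\hat X_k-V_k,\quad e_k\triangleq\gamma_k(G_k-\nabla f(X_k)),\quad\Delta_k^2\triangleq\|d_k\|^2+\omega_k^2\|r_k\|^2.$$
The algorithm then reads
$$\hat Y_k\in\partial h(V_k),\qquad-\gamma_k^{-1}(d_k+e_k)-\nabla f(X_k)-L^*\hat Y_k\in\partial g(\hat X_k),\tag{6}$$
$$\hat Y_k=Y_k+\sigma_k(r_k-Ld_k),\quad X_{k+1}=X_k+I_kd_k,\quad Y_{k+1}=Y_k+\sigma_kJ_kr_k.\tag{7}$$

Fix $(y^*,x^*)\in\mathcal Y^*\times\mathcal X^*$ and let
$$\Phi(x,v)\triangleq f(x)+g(x)+h(v)+\langle y^*,Lx-v\rangle-\Psi^*,\qquad\Phi_k\triangleq\Phi(\hat X_k,V_k).$$
The function $\Phi$ is nonnegative, convex and lower semicontinuous. Moreover, $\Phi(x,Lx)=0$ exactly when $x\in\mathcal X^*$.

Let $\mathcal S$ be the span of $L\operatorname{dom}g-\operatorname{dom}h$, and let $\mathbf P$ be the orthogonal projector onto $\mathcal S$. Note that $r_k\in\mathcal S$. We use the scaled dual errors
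$$u_k\triangleq\sqrt{\rho_k}\,\mathbf P(Y_k-y^*),\qquad\hat u_k\triangleq\sqrt{\rho_k}\,\mathbf P(\hat Y_k-y^*)=u_k+\omega_k\mathbf P(r_k-Ld_k).$$
They satisfy $\|\hat u_k-u_k\|\le2\Delta_k$, and $\gamma_k\langle\hat Y_k-y^*,s\rangle=\omega_k\langle\hat u_k,s\rangle$ for $s\in\mathcal S$.

The seminorm $|y|\triangleq\min_{y'\in\mathcal S^\perp}\|y-y'\|_{\Pi_2^{-1}}$ satisfies $\|\mathbf Py\|\le|y|\le C\|\mathbf Py\|$. Finally, set
$$\mathcal E_k(x)\triangleq\|X_k-x\|^2_{\Pi_1^{-1}}+\rho_{k-1}|Y_k-y^*|^2,\qquad T_k(x)\triangleq2\langle d_k,X_k-x\rangle+2\omega_k\langle u_k,r_k\rangle+\Delta_k^2.$$

We begin with the estimates for a single iteration.

**Lemma 2.** *For all $(x,v)\in\operatorname{dom}g\times\operatorname{dom}h$,*
$$\gamma_k(\Phi_k-\Phi(x,v))\le-\langle d_k+e_k,\hat X_k-x\rangle-\omega_k\langle\hat u_k,r_k-Lx+v\rangle+\tfrac{\gamma_k\beta}2\|d_k\|_Q^2,\tag{8}$$
*and the last term is at most $\Delta_k^2$. There is $c>0$ such that, for $x\in\mathcal X^*$,*
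$$T_k(x)+c(\gamma_k\Phi_k+\Delta_k^2)\le-2\langle e_k,X_k-x\rangle+C\|e_k\|^2.\tag{9}$$
*If $\gamma_k\le\frac12$, then for every $x\in\operatorname{dom}\Psi$,*
$$T_k(x)+2\gamma_k\Phi_k+c\Delta_k^2\le2\gamma_k\Phi(x,Lx)-2\langle e_k,X_k-x\rangle+C\|e_k\|^2.\tag{10}$$
*For every $\mathcal B_k$-measurable $x$,*
$$\mathbb E[\mathcal E_{k+1}(x)|\mathcal B_k]\le\mathcal E_k(x)+T_k(x)-\eta_k\|u_k\|^2.\tag{11}$$

*Proof.* Convexity and smoothness give $f(\hat X_k)-f(x)\le\langle\nabla f(X_k),\hat X_k-x\rangle+\frac\beta2\|d_k\|_Q^2$. Add the two subgradient inequalities from (6) and the term $\langle y^*,r_k-Lx+v\rangle$. This proves (8).

Put $q_k\triangleq\Delta_k^2-2\omega_k^2\langle Ld_k,r_k\rangle$. Expanding $\hat X_k$ and $\hat u_k$ gives
$$2\langle d_k,\hat X_k-x\rangle+2\omega_k\langle\hat u_k,r_k\rangle=T_k(x)+q_k.\tag{12}$$
Hence (8) with $v=Lx$ becomes
$$T_k(x)+q_k+2\gamma_k(\Phi_k-\Phi(x,Lx))\le-2\langle e_k,\hat X_k-x\rangle+\gamma_k\beta\|d_k\|_Q^2.\tag{13}$$

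Now let $x\in\mathcal X^*$. Monotonicity of $\partial g$ and $\partial h$, applied to (3) and (6), gives
$$\langle d_k+e_k,\hat X_k-x\rangle+\omega_k\langle\hat u_k,r_k\rangle\le-\gamma_k\langle\nabla f(X_k)-\nabla f(x),X_k-x+d_k\rangle\le\tfrac{\gamma_k\beta}4\|d_k\|_Q^2.$$
The last step uses the $1/\beta$-cocoercivity of $\nabla f$ [21] and Young's inequality. Thus
$$T_k(x)+q_k\le-2\langle e_k,\hat X_k-x\rangle+\tfrac{\gamma_k\beta}2\|d_k\|_Q^2.\tag{14}$$

Choose $\lambda\in(0,1)$ with $(1+\lambda)(\frac\beta2Q+L^*L)\prec\mathrm{Id}$. Since $2\omega_k^2\langle Ld_k,r_k\rangle\le(1+\lambda)\|Ld_k\|^2+\omega_k^2\|r_k\|^2/(1+\lambda)$, there is $c\in(0,2\lambda]$ with
$$q_k-\tfrac{(1+\lambda)\beta}2\|d_k\|_Q^2\ge2c\Delta_k^2.$$
Also $-2\langle e_k,d_k\rangle\le c\Delta_k^2+\|e_k\|^2/c$. Now (10) follows from (13), and (9) follows from the combination of (13) and (14) with weights $\lambda$ and $1-\lambda$.

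For fixed vectors $z,d$ we have $\mathbb E\|z+I_kd\|^2_{\Pi_1^{-1}}=\|z\|^2_{\Pi_1^{-1}}+2\langle z,d\rangle+\|d\|^2$, and likewise for $J_k$. Apply this to $X_k-x$ and to $Y_k-y^*-y'$, where $y'\in\mathcal S^\perp$ attains the minimum defining $|Y_k-y^*|$. Since $\langle y',r_k\rangle=0$ and $(\rho_{k-1}-\rho_k)|Y_k-y^*|^2\ge\eta_k\|u_k\|^2$, we obtain (11). ∎

When $\rho_k\to0$, the energy $\mathcal E_k$ no longer bounds $Y_k$. The qualification condition provides a substitute.

**Lemma 3.** *(i) There are $\delta,M>0$ and an affine map $s\mapsto(x_s,v_s)$ on $\{s\in\mathcal S:\|s\|\le\delta\}$ such that $Lx_s-v_s=s$, $\|x_s\|\le M$ and $\Phi(x_s,v_s)\le M$.*

*(ii) For each $R$ there is $C_R$ such that, whenever $\|X_k\|,\|u_k\|,\Delta_k\le R$,*
$$\omega_k\|u_k\|\le C_R(\gamma_k+\Delta_k+\|e_k\|).\tag{15}$$

*Proof.* (i) By Assumption 1(iii), the origin is interior to $L\operatorname{dom}g-\operatorname{dom}h$ relative to $\mathcal S$. Take a simplex in this set that is a neighborhood of the origin in $\mathcal S$. Write each vertex as $Lx-v$ with $\Phi(x,v)<\infty$, and interpolate by barycentric coordinates. The bounds follow from convexity.

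(ii) Use (8) at $(x_s,v_s)$ with $s=-\delta\hat u_k/\|\hat u_k\|$, or with $s=0$ if $\hat u_k=0$. Since $\Phi_k\ge0$ and $\|\hat u_k\|\le3R$,
$$\delta\omega_k\|\hat u_k\|\le M\gamma_k+(2R+M)(\Delta_k+\|e_k\|)+4R\Delta_k.$$
It remains to use $\|u_k\|\le\|\hat u_k\|+2\Delta_k$. ∎

Next we establish stability without second moments. Let $\zeta_k\triangleq(\Pi_1^{-1}I_k-\mathrm{Id})d_k-e_k$, so that
$$\Pi_1^{-1}(X_{k+1}-X_k)=d_k+e_k+\zeta_k.\tag{16}$$

**Lemma 4.** *Almost surely, the following hold.*

*(i) $\mathcal E_k(x)$ converges for every $x\in\mathcal X^*$. In particular, $(X_k)$ and $(u_k)$ are bounded.*

*(ii) $\sum_k\big(\|e_k\|^2+\Delta_k^2+\gamma_k\Phi_k+\eta_k\|u_k\|^2\big)<\infty$.*

*(iii) The series with the following terms converge: $e_k$, $\langle e_k,X_k\rangle$, $\zeta_k$, $\langle\zeta_k,X_k\rangle$, $\omega_k(J_k-\Pi_2)r_k$, and $\mathcal E_{k+1}(x^*)-\mathbb E[\mathcal E_{k+1}(x^*)|\mathcal B_k]$.*

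*Proof.* Independent centered real variables satisfy $\mathbb E|\sum_iZ_i|^p\le2\sum_i\mathbb E|Z_i|^p$ [22]. Applying this to each coordinate gives
$$\mathbb E[e_k|\mathcal A_k]=0,\qquad\mathbb E[\|e_k\|^p|\mathcal A_k]\le C\varepsilon_k(1+\|X_k\|^p).\tag{17}$$
Fix $x\in\mathcal X^*$ and write $\mathcal E_k=\mathcal E_k(x)$. With $C$ as in (9), set
$$H_k\triangleq\mathcal E_k-2\langle e_k,X_k-x\rangle+C\|e_k\|^2,\qquad D_k\triangleq c(\gamma_k\Phi_k+\Delta_k^2)+\eta_k\|u_k\|^2.$$
By (9) and (11),
$$0\le\mathbb E[\mathcal E_{k+1}|\mathcal B_k]\le H_k-D_k.\tag{18}$$

Let $\psi(t)\triangleq(1+t)^{p/2}$, an increasing concave function. We claim that
$$\psi(H_k)\le\psi(\mathcal E_k)-2\psi'(\mathcal E_k)\langle e_k,X_k-x\rangle+C\|e_k\|^p.$$
If $\|e_k\|^2\le1+\mathcal E_k$, this follows from concavity and $\psi'(\mathcal E_k)\|e_k\|^2\le\|e_k\|^p$. Otherwise, since $\|X_k-x\|^2\le\mathcal E_k$, both $\psi(H_k)$ and the modulus of the linear term are at most $C\|e_k\|^p$. This proves the claim.

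By (18), Jensen's inequality and concavity, $\mathbb E[\psi(\mathcal E_{k+1})|\mathcal B_k]\le\psi(H_k)-\psi'(H_k)D_k$. Together with (17), this gives
$$\mathbb E[\psi(\mathcal E_{k+1})|\mathcal A_k]\le(1+C\varepsilon_k)\psi(\mathcal E_k)-\mathbb E[\psi'(H_k)D_k|\mathcal A_k].$$
By Lemma 1(i) and (ii), a.s. $\mathcal E_k$ converges and $\sum_k\psi'(H_k)D_k<\infty$. Then (17) and Lemma 1(ii) give $\sum_k\|e_k\|^p<\infty$. Hence $(H_k)$ is bounded, and (ii) follows.

For (i), apply the above on a countable dense subset of $\mathcal X^*$ and note that the functions $\sqrt{\mathcal E_k(\cdot)}$ have a common Lipschitz constant.

For (iii), the first two series converge by (17) and Lemma 1(iii). The terms $\zeta_k+e_k$, $\langle\zeta_k+e_k,X_k\rangle$ and the last two in the list are centered given $\mathcal B_k$. Their conditional variances are at most $C\Delta_k^2(1+\mathcal E_k(x^*)+\Delta_k^2)$, which is summable. So Lemma 1(iii) applies with exponent 2. ∎

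If $\sum_k\omega_k^2<\infty$, the summability of $\Delta_k^2$ does not control $r_k$. The next lemma shows that a regular decay of $\rho_k$ can take its place.

**Lemma 5.** *Suppose that $\sum_k\min\{\gamma_k,\eta_k\}=\infty$ and that $\eta_k/\omega_k$ is eventually nonincreasing. Then a.s. there is a subsequence along which $u_k\to0$ and $X_k$ tends to a point of $\mathcal X^*$.*

*Proof.* Fix a path on which Lemma 4 holds.

*Step 1: choice of windows.* From some index on, $\eta_k\le C\omega_k$ and $\mu_k\triangleq\min\{\sqrt{\rho_k},\eta_k/\omega_k\}$ is nonincreasing. Put $\Theta_k\triangleq\Phi_k+\|u_k\|^2$. Since $\mu_k\omega_k=\min\{\gamma_k,\eta_k\}$,
$$\sum_k\mu_k\omega_k=\infty,\qquad\sum_k\mu_k\omega_k\Theta_k<\infty.$$
In particular, $\sum_k\omega_k=\infty$. Cut the remaining indices into consecutive intervals on which $\sum\omega_k\in[1,2]$, and group these intervals in threes to form blocks $B_i$.

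We have $\sum_{B_{i+1}}\mu_k\omega_k\le6\min_{B_i}\mu_k$, so $\sum_i\min_{B_i}\mu_k=\infty$. Consequently $\sum_{B_i}\omega_k\Theta_k\to0$ along a subsequence of blocks. All limits below are taken along this subsequence.

Let $m$ and $n$ minimize $\Theta_k$ over the first and the third interval of the block, respectively. Then, by Cauchy–Schwarz and $\Delta_k\to0$,
$$\Theta_m,\Theta_n\to0,\qquad1\le\sum_{k=m}^{n-1}\omega_k\le6,\qquad\sum_{k=m}^n\omega_k(\Phi_k+\|u_k\|+\|\hat u_k\|)\to0.$$

*Step 2: feasibility on average.* By (7), $\sqrt{1+\eta_{k+1}}\,u_{k+1}=u_k+\omega_k\mathbf PJ_kr_k$. Using $\eta_k\le C\omega_k$, we get
$$\mathbf P\sum_{k=m}^{n-1}\omega_kJ_kr_k=u_n-u_m+\sum_{k=m+1}^n\big(\sqrt{1+\eta_k}-1\big)u_k\to0.$$
Let $\bar r\triangleq\sum_{k=m}^{n-1}\omega_kr_k\in\mathcal S$. Lemma 4(iii) gives $\mathbf P\Pi_2\bar r\to0$. As $\mathbf P\Pi_2$ is positive definite on $\mathcal S$, it follows that $\bar r\to0$.

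Let $(\bar X,\bar V)$ be the mean of $(\hat X_k,V_k)$ over $m\le k<n$ with weights $\omega_k$. Then $L\bar X-\bar V\to0$, and $\Phi(\bar X,\bar V)\to0$ by convexity. By boundedness and lower semicontinuity, $\bar X\to\bar x\in\mathcal X^*$ along a further subsequence.

*Step 3: the primal iterate barely moves.* Since $\Phi$ is a sum of a function of $x$ and a function of $v$,
$$\Phi(\hat X_m,V_k)=\Phi_k+\Phi_m-\Phi(\hat X_k,V_m)\le\Phi_k+\Phi_m.$$
So (8) at $(x,v)=(\hat X_m,V_k)$ yields
$$\langle d_k+e_k,\hat X_k-\hat X_m\rangle\le\gamma_k\Phi_m+K\omega_k\|\hat u_k\|+\Delta_k^2.$$
With (16), this gives
$$\begin{aligned}\|X_{k+1}-\hat X_m\|^2_{\Pi_1^{-1}}-\|X_k-\hat X_m\|^2_{\Pi_1^{-1}}\le{}&2\gamma_k\Phi_m+2\langle\zeta_k,X_k-\hat X_m\rangle\\&+K\big(\omega_k\|\hat u_k\|+\Delta_k^2+\|e_k\|^2\big).\end{aligned}$$
The partial sums of the right side, from $m$ up to any index below $n$, tend to zero uniformly. This follows from Step 1, Lemma 4 and $\gamma_k\le\sqrt{\rho_1}\,\omega_k$. Since $d_k\to0$, we get $\max_{m\le k<n}\|\hat X_k-X_m\|\to0$. Therefore $X_m\to\bar x$, while $u_m\to0$. ∎

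We are now ready for the convergence theorem.

**Theorem 1.** *Let Assumptions 1–4 hold, together with one of the following conditions:*

*(a) $\sum_k\gamma_k\min\{1,\sigma_k\}=\infty$;*

*(b) $\sum_k\min\{\gamma_k,\eta_k\}=\infty$, and $\eta_k/\omega_k$ is eventually nonincreasing.*

*Then, almost surely, $X_k$ converges to a point of $\mathcal X^*$ and $\operatorname{dist}(\bar Y_k,\mathcal Y^*)\to0$. If $\inf_k\rho_k>0$, then $Y_k$ also converges a.s. to a point of $\mathcal Y^*$.*

*Proof. Case $\rho_k\to\rho_\infty>0$.* Here $\sum_k\eta_k<\infty$, so (a) holds and $\sum_k\omega_k^2=\infty$. Also, $\gamma_k,\sigma_k,\omega_k$ are of the same order.

Inequality (11), and hence Lemma 4(i), remain true for any $y^*\in\mathcal Y^*$ when $|\cdot|$ is replaced by $\|\cdot\|_{\Pi_2^{-1}}$. Using a countable dense subset of $\mathcal Y^*$, we find that a.s. $(Y_k,X_k)$ is bounded and
$$\|X_k-x\|^2_{\Pi_1^{-1}}+\rho_\infty\|Y_k-y\|^2_{\Pi_2^{-1}}$$
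converges for every $(y,x)\in\mathcal Y^*\times\mathcal X^*$.

By Lemma 4(ii), there is a subsequence along which $(\Delta_k+\|e_k\|)/\omega_k\to0$ and $(Y_k,X_k)$ has a limit $(y,x)$. Along it, $(d_k+e_k)/\gamma_k\to0$ and $(\hat Y_k,\hat X_k,V_k)\to(y,x,Lx)$. Subdifferentials have closed graphs, so (6) implies (3). The displayed quantity for this pair therefore tends to zero along the whole sequence.

*Case $\rho_k\to0$.* We have
$$\mathcal E_k(\bar x)\le C\big(\|X_k-\bar x\|^2+(1+\eta_k)\|u_k\|^2\big),\qquad\eta_k\|u_k\|^2\to0.$$
By Lemma 4(i), it thus suffices to find a subsequence with $u_k\to0$ and $X_k\to\bar x\in\mathcal X^*$. Under (b), Lemma 5 provides one.

Under (a), $\sum_k\min\{\gamma_k,\omega_k^2\}=\infty$. Lemma 4(ii) then gives a subsequence along which
$$\Phi_k+(\Delta_k^2+\|e_k\|^2)/\omega_k^2\to0$$
and $X_k$ has a limit $\bar x$. Along it $r_k\to0$, so $\Phi(\bar x,L\bar x)=0$ by lower semicontinuity. Since $\gamma_k/\omega_k=\sqrt{\rho_k}\to0$, inequality (15) gives $u_k\to0$.

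*Dual averages.* By (8), (12) and $\Phi_k\geq0$,
$$\begin{aligned}-\gamma_k\big[\Phi(x,v)+\langle\hat Y_k-y^*,Lx-v\rangle\big]\le{}&\langle d_k+e_k,x-x^*\rangle-\tfrac12T_k(x^*)\\&-\langle e_k,X_k-x^*\rangle+C(\Delta_k^2+\|e_k\|^2).\end{aligned}$$
By (11), $-T_k(x^*)\le\mathcal E_k(x^*)-\mathbb E[\mathcal E_{k+1}(x^*)|\mathcal B_k]$. So (16) and Lemma 4 bound the partial sums of the right side from above by $K(1+\|x\|)$. Hence, for all $(x,v)$,
$$\Phi(x,v)+\langle\bar Y_k-y^*,Lx-v\rangle\ge-\frac{K(1+\|x\|)}{\sum_{j\le k}\gamma_j}\to0.$$
Testing with the points $(x_s,v_s)$ shows that $\mathbf P\bar Y_k$ is bounded. Its cluster points satisfy (4). Since $\mathcal Y^*+\mathcal S^\perp=\mathcal Y^*$, the claim follows. ∎

The choice $\gamma_k=\sigma_k=1$, $p=2$ recovers [1, Theorem 1]. For $p=2$, the same primal-dual conclusion already holds with logarithmic batches: take $N_k=\lceil\log(k+2)\rceil$ and $\gamma_k=\sigma_k=(k\log(k+2))^{-1/2}$.

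When the product of the two steps is constant, we also obtain a rate.

**Theorem 2.** *Let Assumptions 1–4 hold with $\sigma_k=1/\gamma_k$ and $\gamma_k^2+\varepsilon_k=o(1/(k\log k))$. Then*
$$|f(\hat X_k)+g(\hat X_k)+h(V_k)-\Psi^*|=o_{\mathbb P}\Big(\frac1{k\gamma_k}\Big),\qquad\|L\hat X_k-V_k\|+\|\hat X_k-X_k\|=o_{\mathbb P}(k^{-1/2}).$$
*If $h$ is finite-valued, then also $\Psi(\hat X_k)-\Psi^*=o_{\mathbb P}(1/(k\gamma_k))$. In particular, the schedule*
$$N_k=1,\qquad\gamma_k=1/\sigma_k=k^{-1/p}\log^{-\alpha}(k+2),\qquad\alpha>1/p,\tag{19}$$
*gives almost sure convergence of $X_k$ and objective error $o_{\mathbb P}(k^{-1+1/p}\log^\alpha k)$.*

*Proof.* Here $\omega_k=1$ and $(\gamma_k)$ is nonincreasing. It suffices to prove
$$\gamma_k\Phi_k+\Delta_k^2=o_{\mathbb P}(1/k).\tag{20}$$
Indeed, the objective error is at most $\Phi_k+\|y^*\|\|r_k\|$, and eventually $k^{-1/2}\le1/(k\gamma_k)$. A finite $h$ is Lipschitz on bounded sets, and $(\hat X_k,V_k)$ is a.s. bounded.

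*Step 1: localization.* Fix $R\geq1$, and let $C_R$ denote constants that may depend on $R$. Define
$$\Omega_k\triangleq\{\mathcal E_j(x^*)\le R^2\text{ and }\|e_j\|\le R\text{ for all }j\le k\}\in\mathcal B_k.$$
By Lemma 4, $\sup_k\mathbb P(\Omega_k^c)\to0$ as $R\to\infty$. By Markov's inequality, (20) follows once we show, for each $R$, that
$$W_k\triangleq\mathbb E[\mathbf 1_{\Omega_k}(2\gamma_k\Phi_k+c\Delta_k^2)]=o(1/k).$$
On $\Omega_k$, the quantities $\|X_k\|$, $\|u_k\|$, $\Delta_k$ and $\gamma_k\Phi_k$ are at most $C_R$; for the last two use (18).

Let $m$ be so large that $\gamma_m\le\frac12$. Let $x\in\operatorname{dom}\Psi$ be $\mathcal B_m$-measurable, with $\|x\|\le C_R$ on $\Omega_m$. The event $\Omega_j^-\triangleq\Omega_{j-1}\cap\{\mathcal E_j(x^*)\le R^2\}$ belongs to $\mathcal A_j$. So (17) gives $\mathbb E[\mathbf 1_{\Omega_j}\|e_j\|^2]\le C_R\varepsilon_j$ and, for $j>m$,
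$$\big|\mathbb E[\mathbf 1_{\Omega_j}\langle e_j,X_j-x\rangle]\big|=\big|\mathbb E[\mathbf 1_{\Omega_j^-}\mathbf 1_{\{\|e_j\|>R\}}\langle e_j,X_j-x\rangle]\big|\le C_R\varepsilon_j.$$
Multiply (10) and (11) by $\mathbf 1_{\Omega_j}$, take expectations, and sum over $j$ using $\Omega_j\subset\Omega_{j-1}$. This gives
$$\sum_{j=m+1}^kW_j\le\mathbb E\big[\mathbf 1_{\Omega_m}\big(\mathcal E_{m+1}(x)+2(k-m)\gamma_m\Phi(x,Lx)\big)\big]+C_R\sum_{j=m+1}^k\varepsilon_j.\tag{21}$$
Taking $x=x^*$ shows that $\sum_jW_j<\infty$.

*Step 2: a feasible point near $\hat X_m$.* Let $s=-\delta r_m/\|r_m\|$, with $s=0$ if $r_m=0$. Put $t=\|r_m\|/(\delta+\|r_m\|)$ and
$$(x,v)\triangleq(1-t)(\hat X_m,V_m)+t(x_s,v_s).$$
Then $Lx=v$ and $t\le\Delta_m/\delta$. On $\Omega_m$ we have $\|x-\hat X_m\|\le C_R\Delta_m$. By convexity,
$$2\gamma_m\Phi(x,Lx)\le2\gamma_m\Phi_m+\tfrac{2M}\delta\gamma_m\Delta_m\le2\gamma_m\Phi_m+\tfrac c2\Delta_m^2+C\gamma_m^2.$$
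Moreover, by (7) and (15), on $\Omega_m$,
$$\mathcal E_{m+1}(x)\le C_R(\Delta_m^2+\|u_m\|^2)\le C_R(\Delta_m^2+\gamma_m^2+\|e_m\|^2).$$
Let $\chi_k\triangleq\max_{k/2\le j\le k}(\gamma_j^2+\varepsilon_j)$. For large $k$ and $k/2\le m<k$, inequality (21) now gives
$$\frac1{k-m}\sum_{j=m+1}^kW_j\le\mathbb E\Big[\mathbf 1_{\Omega_m}\Big(2\gamma_m\Phi_m+\Big(\frac c2+\frac{C_R}{k-m}\Big)\Delta_m^2\Big)\Big]+C_R\chi_k.$$
If $k-m\ge\ell\triangleq\lceil2C_R/c\rceil$, the right side is at most $W_m+C_R\chi_k$.

*Step 3: the last iterate.* Let $\bar W_m$ be the mean of $W_m,\dots,W_k$. For $k/2\le m\le k-\ell$, Step 2 says $\bar W_{m+1}\le W_m+C_R\chi_k$. Equivalently,
$$\bar W_{m+1}\le\bar W_m+\frac{C_R\chi_k}{k-m+1}.$$
Sum over $m$. Since the $W_j$ are nonnegative and summable,
$$W_k\le\ell\,\bar W_{k-\ell+1}\le\ell\big(\bar W_{\lceil k/2\rceil}+C_R\chi_k\log k\big)=o(1/k).$$
Finally, (19) satisfies the hypotheses of this theorem and condition (a) of Theorem 1. ∎

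## IV. Distributed Optimization

We return to (2), with $b_{ij}=b_{ji}$, and let $\mathcal N_i$ be the set of neighbors of agent $i$.

**Assumption 5.** Each $g_i$ and $h_i$ is proper, convex and lower semicontinuous. Each $f_i$ is convex, has a $\beta_i$-Lipschitz gradient with $\beta_i>0$, and has an oracle $G_i$ satisfying Assumption 2 with a common $p$. Problem (2) has a solution. It also has a feasible point with $x_i\in\operatorname{relint}\operatorname{dom}g_i$ and $L_ix_i\in\operatorname{relint}\operatorname{dom}h_i$ for all $i$.

Agent $i$ stores $x_i$, a multiplier $y_i$, and a multiplier $w_{ij}$ for each $j\in\mathcal N_i$. It uses positive constants $\tau_i$, $\kappa_i$ and $\kappa_{ij}=\kappa_{ji}$ that obey the local condition
$$\frac1{\tau_i}>\frac{\beta_i}2+\Big\|\kappa_iL_i^*L_i+\sum_{j\in\mathcal N_i}\kappa_{ij}A_{ij}^*A_{ij}\Big\|.\tag{22}$$

**Algorithm 2 (Distributed single-sample STriPD).** At iteration $k$ a random set of agents is active, and the others keep their variables. Each active agent $i$ draws one sample $\xi_i$ and computes, for $j\in\mathcal N_i$,
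$$\begin{aligned}
\hat w_{ij}&=\tfrac12(w_{ij}+w_{ji})+\tfrac{\sigma_k\kappa_{ij}}2(A_{ij}x_i+A_{ji}x_j-b_{ij}),\\
\hat y_i&=\operatorname{Prox}_{\sigma_k\kappa_ih_i^*}(y_i+\sigma_k\kappa_iL_ix_i),\\
x_i^+&=\operatorname{Prox}_{\gamma_k\tau_ig_i}\Big(x_i-\gamma_k\tau_i\big(G_i(x_i,\xi_i)+L_i^*\hat y_i+\textstyle\sum_{j\in\mathcal N_i}A_{ij}^*\hat w_{ij}\big)\Big),\\
y_i^+&=\hat y_i+\sigma_k\kappa_iL_i(x_i^+-x_i),\\
w_{ij}^+&=\hat w_{ij}+\sigma_k\kappa_{ij}A_{ij}(x_i^+-x_i).
\end{aligned}$$

**Corollary 1.** *Let Assumption 5, (19) and (22) hold. Suppose that the active sets are i.i.d., independent of the samples, and contain each agent with positive probability. Then the agents' decisions converge a.s. to a solution of (2). At iteration $k$, each coupling constraint is violated by $o_{\mathbb P}(k^{-1/2})$, and the objective estimate of Theorem 2 holds.*

*Proof.* We use the lifting of [1], [2]. Let $Lx$ list all vectors $L_ix_i$ and $A_{ij}x_i$. Let $h$ be the sum of the $h_i$ and of the indicators of the affine sets $\{v_{ij}+v_{ji}=b_{ij}\}$. Take $\beta=1$, and let $Q$, $\Gamma$ and $\Sigma$ be diagonal, with entries $\beta_i$, $\tau_i$ and $(\kappa_i,\kappa_{ij})$, respectively.

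Then $L^*\Sigma L$ is block diagonal, and (22) gives (5). Algorithm 2 is Algorithm 1 with $I_k,J_k$ selecting the variables of the active agents, so Theorems 1 and 2 apply. Since $V_k$ satisfies the affine constraints, their violation at $X_k$ is at most $C(\|r_k\|+\|d_k\|)$. ∎

## V. Examples

The following examples show how far the results can be pushed. An *instance* consists of data satisfying Assumptions 1, 2, 4 and (5), for a given $p$, together with a starting point. All counterexamples are synchronous, with $\Gamma$ and $\Sigma$ equal to the identity.

**Proposition 1.** *Let $\gamma_k\le1$. If $\sum_k\gamma_k<\infty$ or $\sum_k\varepsilon_k=\infty$, there is an instance on which $X_k$ a.s. fails to converge to a solution, whatever the $\sigma_k$.*

*Proof.* On $\mathbb R^2$ take $f(x)=x_2^2/4$, $g=h=0$, $L=0$ and $X_1=(0,1)$. The second coordinate will be noiseless. It therefore follows the strictly decreasing sequence $t_k=\prod_{j<k}(1-\gamma_j/2)$, which has a positive limit if $\sum_k\gamma_k<\infty$.

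On the line $x_2=t_k$, add to the first coordinate of the gradient a symmetric noise. Let it have modulus $N_k/\gamma_k$ with probability $\pi_k=(\gamma_k/N_k)^p\le1/N_k$, and vanish otherwise. Its $p$-th moment is 1. Off these lines the oracle is exact.

The probability that exactly one sample of batch $k$ is perturbed equals $N_k\pi_k(1-\pi_k)^{N_k-1}\ge\varepsilon_k/3$. In that event the first coordinate jumps by 1. These events are independent, so if $\sum_k\varepsilon_k=\infty$, infinitely many occur a.s. ∎

In particular, $N_k\to\infty$ does not suffice for constant steps. Now let $\gamma_k\le1$ be nonincreasing, and let $\sigma_k\equiv1$ or $\sigma_k=1/\gamma_k$. Then $X_k$ converges a.s. to a solution on every instance *if and only if*
$$\sum_k\gamma_k=\infty\quad\text{and}\quad\sum_k\gamma_k^pN_k^{1-p}<\infty.$$

For single-sample power schedules we can characterize both steps at once.

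**Theorem 3.** *Let $N_k=1$, $\gamma_k=k^{-a}$ and $\sigma_k=k^{-b}$ with $a,b\in\mathbb R$. Then $X_k$ converges a.s. to a solution on every instance if and only if*
$$1/p<a\le1\quad\text{and}\quad-a\le b<a.$$
*For each such $(a,b)$ there is an instance with a unique dual solution to which $Y_k$ does not converge, even in probability.*

*Proof. Sufficiency.* Assumption 3 holds. For $k\ge2$ we have $\eta_k=(1-1/k)^{b-a}-1$, and the binomial series shows that $k\eta_k$ decreases to $a-b>0$. Hence $\eta_k/\omega_k=k\eta_k\cdot k^{(a+b)/2-1}$ is nonincreasing and $\sum_k\min\{\gamma_k,\eta_k\}=\infty$. So Theorem 1(b) applies.

*Necessity.* If $a<0$, take $f=g=h=0$ with additive Gaussian noise; the increments of $X_k$ do not vanish. If $a\ge0$, Proposition 1 forces $1/p<a\le1$, which we now assume.

Consider the scalar problem in which $f=g=0$, $h$ is the indicator of $\{0\}$, and $L\in(0,\frac12]$. Its only primal-dual pair is $(0,0)$. With $t_k=L\omega_k$, the iteration is
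$$X_{k+1}=(1-t_k^2)X_k-\gamma_kLY_k-e_k,\qquad Y_{k+1}=Y_k+\sigma_kLX_{k+1}.\tag{23}$$
Let $e_k=0$ and choose $L$ so that no $t_k$ equals 1. Each step is linear with determinant $1-t_k^2$. The trajectories started at the two unit vectors thus satisfy
$$X_kY_k'-X_k'Y_k=\prod_{j<k}(1-t_j^2).$$
Suppose that $X_k,X_k'\to0$.

- If $b<-a$, the modulus of the right side grows faster than any power of $k$. By (23), the left side grows at most polynomially, a contradiction.
- If $b\ge a$, then $a+b>1$, so the right side has a nonzero limit. The proof of (9) does not use monotonicity of $\rho_k$, and it gives $X_{k+1}^2+\rho_kY_{k+1}^2\le X_k^2+\rho_kY_k^2$. As $\rho_k$ is now nondecreasing, $X_k^2/\rho_k+Y_k^2$ is nonincreasing. Hence $Y_k$ and $Y_k'$ are bounded, and the left side tends to zero, a contradiction.

*The dual iterates.* In (23) take $L=\frac12$ and $e_k=\gamma_k\xi_k$, with $\xi_k$ standard Gaussian. Then $Y_k$ is Gaussian, so it suffices to show $\liminf_k\operatorname{Var}Y_k>0$. If $b=-a$, the newest sample alone contributes variance $\frac14$.

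Let $b>-a$, and let $\Lambda_k$ be the covariance matrix of $(X_k/\sqrt{\rho_k},Y_k)$. In these coordinates, with $t=t_k$, one iteration consists of
$$x^+=(1-t^2)x-ty-2t\xi_k,\qquad y^+=y+tx^+,$$
followed by multiplication of $x^+$ by $\lambda=\sqrt{1+\eta_{k+1}}$. Put
$$H(t)\triangleq\begin{pmatrix}1&t/2\\t/2&1-t^2/2\end{pmatrix}\succeq\tfrac12\mathrm{Id}.$$
Under the covariance $H(t)$, the variable $(1-t^2)x-ty$ has variance $1-2t^2+\frac32t^4$ and covariance $-t/2$ with $y$. So the map $(x,y)\mapsto(x^+,y^+)$ would preserve $H(t)$ if the noise variance $4t^2$ were lowered to $2t^2-\frac32t^4$.

The final rescaling changes the quadratic form of $H(t)$ at $(z_1,z_2)$ by
$$(\lambda-1)\big((\lambda+1)z_1^2+tz_1z_2\big)\ge-(\lambda-1)t^2z_2^2/8.$$
Consequently, for $\theta\in(0,1]$, the bound $\Lambda_k\succeq\theta H(t_k)$ implies $\Lambda_{k+1}\succeq\theta(1-c_k)H(t_{k+1})$, where $c_k=C(\eta_{k+1}t_k^2+t_k-t_{k+1})$ is summable.

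Finally, $\Lambda_k\succ0$ for $k\ge3$. Indeed, $Y_{k-1}$ is nondegenerate, $X_k$ contains fresh noise, and $(X_k,Y_k)$ is an invertible linear image of $(X_k,Y_{k-1})$. Iterating the bound from a large index proves the claim. ∎

The minimax exponent $1-1/p$ is classical [23]. Since Theorem 2 concerns each fixed instance, we check that the exponent is optimal in this sense too.

**Proposition 2.** *Let $0<c_k=o(k^{-1+1/p})$. For every method, possibly randomized, that returns $x_k\in\operatorname{dom}g$ from $k$ samples, there is a scalar problem with $h=0$, satisfying Assumptions 1 and 2, on which $(\Psi(x_k)-\Psi^*)/c_k$ is not bounded in probability.*

*Proof.* Let $(t_j)_{j\ge1}$ enumerate the rationals, and put $\varphi(t)=\sum_j2^{-j}(|t-t_j|-|t_j|)$. Take $g=\varphi^*$, so that $\operatorname{dom}g\subset[-1,1]$, and $F(x,\xi)=-\xi x$. If $\xi$ has mean $\mu$, the error at $x$ is
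$$\mathrm{err}_\mu(x)=g(x)-\mu x+\varphi(\mu)\geq0.$$
It is 2-Lipschitz in $\mu$, and for $s>0$,
$$\mathrm{err}_{t_j+s}(x)+\mathrm{err}_{t_j-s}(x)\ge\varphi(t_j+s)+\varphi(t_j-s)-2\varphi(t_j)\ge2^{1-j}s.\tag{24}$$

The laws with finite $p$-th moment form a complete space under the metric $\int(1+|t|^p)\,d|\nu-\nu'|$. Let $\mathcal M_n$ be the set of laws $\nu$ such that $\mathbb P_\nu(\mathrm{err}_\mu(x_k)>nc_k)\le\frac14$ for all $k\ge n$. This set is closed, because convergence in the metric implies convergence of the means and convergence in total variation.

If the proposition failed, the sets $\mathcal M_n$ would cover the space. By Baire's theorem, one of them would have an interior point $\nu$. After mixing in a small point mass, we may assume that the mean of $\nu$ is some $t_j$.

Let $\nu_\pm$ be the mixture of $\nu$, with weight $1-\frac1{4k}$, and a point mass at $t_j\pm\epsilon k^{1/p}$. Its distance from $\nu$ is at most $\epsilon^p/4+o(1)$. So $\nu_\pm\in\mathcal M_n$ for a small fixed $\epsilon>0$ and all large $k$. The means of $\nu_\pm$ are $t_j\pm s$, with $s=\epsilon k^{-1+1/p}/4$.

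By (24), for large $k$ the two events $\{\mathrm{err}_{t_j\pm s}(x_k)\le nc_k\}$ are disjoint. Each has probability at least $\frac34$ under its own law. But the two laws of the $k$ samples differ by at most $\frac14$ in total variation, a contradiction. ∎

## VI. Conclusions

STriPD needs neither growing batches nor finite variance to solve (1) and (2). A regularly decaying ratio of primal to dual steps gives almost sure primal convergence from single samples, also under random activation of the agents. Keeping the product of the steps constant gives a last-iterate rate with the optimal exponent.

The analysis is finite-dimensional, and the agents must share the iteration counter. The rate is asymptotic and holds in probability. Removing its logarithmic factor, and allowing delays or purely local clocks, are not addressed here.
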